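# Replaying Tail Scenarios: The Minimax Budget for Selecting the Least Risky Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation runs are needed to select, among $k$ alternatives, the one with the smallest tail risk at probability scale $1/\nu$. The simulators are black boxes, but a random seed used for one alternative may be replayed on another. Suppose that the losses have extremal coefficient at most $\theta$ at this scale, and that every suboptimal alternative remains suboptimal after its worst $\epsilon/\nu$ of probability mass is discarded. For tail probability, expected excess loss, value-at-risk, and conditional value-at-risk, we prove that the minimax budget for a small error probability $\eta$ is, up to universal constants,

$$
\frac{\theta}{\epsilon^2}\Big(\nu\log\frac{k}{\theta\eta}+k\log\frac1\eta\Big).
$$

Independent sampling and conventional common random numbers both require order $k\nu\epsilon^{-2}\log(1/\eta)$ runs. The saving does not extend to estimating all the risks or to finding the riskiest alternative. In the worst case, these tasks require order $k\nu\log(1/\eta)$ runs even with replay and $\theta=2$.

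## 1. Introduction

A decision maker who compares $k$ stochastic alternatives by tail risk faces two sources of cost. The relevant losses occur about once in $\nu$ runs, and every alternative has to be examined. Existing sampling policies pay the product of these costs, since each alternative waits for its own rare events. Our objective is to determine when this product can be avoided and what replaces it.

Our starting point is Ahn and Kim (2025), who allocate independent samples among heavy-tailed alternatives and rank them by estimated tail indices. They observe that much less is known about the effect of rarity on comparing alternatives than on estimating a single risk. They also leave the use of data-driven variance reduction as an open direction.

Their three motivating applications have a feature that independent sampling does not use. Driving algorithms can be tested in the same traffic scenario, queueing designs can be fed the same jobs, and investment strategies can be run on the same price path. A scenario that is catastrophic for one alternative is often catastrophic for others. It takes about $\nu$ runs to find such a scenario, but only one run to replay it on another alternative.

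Replay has an evident weakness. The scenarios were found by particular alternatives, and they may miss the ways in which the others fail. We show that this weakness rules out large worst-case savings in estimating the risks, but not in selecting the smallest. Our contributions are as follows.

**A replay policy for four risk measures.** We propose the Tail-Scenario Replay (TSR) policy. It uses only simulation outputs and the ability to reuse a seed. It needs no input densities or tail model, and no moment condition beyond finiteness of the optimal risk. Given the budget and a target error probability, it adapts to the unknown dependence and the unknown margins between alternatives (Theorem 1).

**The minimax budget.** Under an indifference-zone condition stated in probability mass, we determine the minimax budget up to universal constants, including its logarithmic factors (Theorem 2). Dependence enters through the extremal coefficient, which measures the effective number of distinct tail events. When it is at most $\theta$ and the budget $T$ exceeds a constant multiple of $\theta(k+\nu)\epsilon^{-2}\log k$, the best worst-case probability of false selection (PFS) satisfies

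$$
-\log \mathrm{PFS}\asymp \frac{\epsilon^2T}{\theta(k+\nu)}.
$$

With independent sampling or conventional common random numbers, the denominator is $k\nu$.

**A separation between comparison and estimation.** Even with replay and $\theta=2$, order $k\nu$ runs are needed in the worst case to estimate all risks, to find the riskiest alternative, or to find the smallest tail index (Theorem 3). For $k=\nu$, $\theta=2$, and fixed $\epsilon$ and $\eta$, selection thus takes order $\nu\log\nu$ runs, whereas estimation on the same instances takes at least order $\nu^2$.

**Scope of the saving.** We bound $\theta$ independently of $k$ for long-only portfolios of independent heavy-tailed factors, for a heavy-tailed queue with speed control, and for monotone systems with a fixed number of independent inputs (Proposition 2). We also give a guarantee that needs no indifference zone (Theorem 4).

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 develops the policy, Section 5 proves its optimality, and Section 6 discusses its scope. Section 7 concludes. The proofs are in the appendices.

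## 2. Related Literature

The large-deviations approach to ranking and selection (R&S) originates with Glynn and Juneja (2004). Risk-based criteria are studied by Agrawal et al. (2021), Shin et al. (2022), Bhattacharjee and Juneja (2024), and Ahn and Kim (2025), all with independent samples. We use a minimax criterion because, even for means, no policy attains the best fixed-budget rate on every instance in general (Degenne 2023, Goldberger 2026).

Common random numbers have long been used in R&S to reduce the variance of differences (Nelson and Matejcik 1995, Kim and Nelson 2001, Saad et al. 2023). The closest result on tail risk is that of Zhong (2026), who shows that synchronized evaluation improves the minimax rate of expected shortfall selection at a fixed tail level. These procedures decide which alternatives to run on a seed before seeing any output from it, so they are subject to the lower bound in Theorem 3(a).

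Other studies choose scenarios adaptively. Pearce et al. (2022) choose seeds within Gaussian process optimization. Uesato et al. (2019) and Parashar et al. (2026) use related systems to discover the failures of a target system. Deo and Murthy (2025) reduce variance for black-box losses, but need to transform the inputs and know their density. To our knowledge, none of these works characterizes the cost of tail risk selection with replay.

Our policy combines several known ideas. Weighting a scenario by the reciprocal of the number of events that cover it comes from Karp et al. (1989) and Veach and Guibas (1995). Weight doubling follows Clarkson (1995). The elimination step plays the role of median elimination and knockout tournaments (Even-Dar et al. 2006, Zhong and Hong 2022). Taking the minimum of repeated estimates without a variance bound follows Feige (2006).

Finally, the extremal coefficient is analogous to the effective number of experts in McMahan and Streeter (2009) and Eldowa et al. (2024), and our variance bound uses the same cancellation. In those problems, the overlap between the experts' distributions is known. Here the tail events are unknown, and every check of an overlap costs a run.

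## 3. Preliminaries

We write $[k]=\{1,\dots,k\}$, $u\wedge v=\min\{u,v\}$, and $w(A)=\sum_{i\in A}w_i$. The symbols $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Throughout, $k\ge2$, $\nu\ge4$, and $0<\eta\le1/16$.

Seeds $\omega_1,\omega_2,\dots$ are i.i.d., and alternative $i$ incurs the loss $L_i(\omega)\ge0$ on seed $\omega$. An *instance* is a joint law of $(L_1,\dots,L_k)$. A *run* chooses a pair $(i,t)$ and returns $L_i(\omega_t)$. A policy with budget $T$ makes at most $T$ runs, chosen adaptively and possibly at random, and then selects an alternative $\hat b$. It never observes the seeds themselves.

We call a policy *conventional* if it handles the seeds one at a time, fixes the alternatives to be run on a seed before seeing any output from it, and never returns to it. This includes adaptive independent sampling and sequential elimination with common random numbers.

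Let $\bar F_i(y)=\mathsf P(L_i>y)$. The risk of alternative $i$ is $\rho(\bar F_i)$, where $\rho$ is one of the following functionals of a nonincreasing function $G:[0,\infty)\to[0,\infty)$:

- **(R1)** *Tail probability:* $\rho(G)=G(x)$, for a given threshold $x>0$.
- **(R2)** *Expected excess loss:* $\rho(G)=\int_x^\infty G(y)\,dy$.
- **(R3)** *VaR at level $1-1/\nu$:* $\rho(G)=\inf\{y\ge0:G(y)\le1/\nu\}$.
- **(R4)** *CVaR at level $1-1/\nu$:* $\rho(G)=\nu\int_0^\infty \big(G(y)\wedge\nu^{-1}\big)\,dy$.

Each is monotone in $G$. Under (R1) and (R2), the decision maker supplies $\nu$ as the scale of the exceedance probabilities of interest. We assume that $\rho^*=\min_i\rho(\bar F_i)$ is finite and let $b$ be a minimizer. When $b$ is unique, $\mathrm{PFS}=\mathsf P(\hat b\ne b)$.

A single notion of margin serves all four measures.

**Definition 1.** Let $G^{[\epsilon]}=\big(G\wedge(2/\nu)-\epsilon/\nu\big)^+$. Alternative $i$ is *$\epsilon$-inferior* if $\rho(\bar F_i^{[\epsilon]})>\rho^*$.

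That is, the top $2/\nu$ of its loss distribution shows it to be suboptimal even after the top $\epsilon/\nu$ is discarded. For $\epsilon<1$, this means $\bar F_i(\rho^*)>(1+\epsilon)/\nu$ under (R3). Under (R1) with $\rho^*\le1/\nu$, it means $\bar F_i(x)>\rho^*+\epsilon/\nu$. Every suboptimal alternative is $\epsilon$-inferior for some $\epsilon>0$ under (R3) and (R4), and also under (R1) and (R2) if $\bar F_i(x)\le2/\nu$.

We describe dependence through ranks. To break ties, the policy attaches an independent uniform variable $V$ to each seed. Then

$$
U_i=\bar F_i(L_i)+V\big(\bar F_i(L_i-)-\bar F_i(L_i)\big)
$$

is uniform on $(0,1)$, and small values correspond to large losses. The policy does not observe $U_i$, but almost surely it can order seeds by $U_i$ using the losses and $V$. The *tail event* of alternative $i$ is $B_i=\{U_i\le2/\nu\}$. Since $\{L_i>y\}=\{U_i\le\bar F_i(y)\}$ almost surely,

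$$
\mathsf P(\{L_i>y\}\cap B_i)=\bar F_i(y)\wedge(2/\nu). \tag{1}
$$

**Definition 2.** The *extremal coefficient* of $A\subseteq[k]$ is $\vartheta(A)=(\nu/2)\,\mathsf P\big(\bigcup_{i\in A}B_i\big)$.

This is a finite-level version of a standard measure of extremal dependence (Schlather and Tawn 2003). We have $1\le\vartheta([k])\le k\wedge(\nu/2)$, with value $1$ for identical tail events and $k$ for disjoint ones.

Let $\mathcal P(k,\nu,\theta,\epsilon)$ be the class of instances with $\vartheta([k])\le\theta$ in which all alternatives but one are $\epsilon$-inferior.

## 4. TSR Policy

We first construct a weighted library of tail scenarios, and then use a sequence of libraries to find $b$.

### 4.1. Scenario Libraries

The following procedure takes a set $A\subseteq[k]$, a strictly positive probability vector $v$ on $A$, and an integer $m\ge1$.

**Algorithm 1 (Scenario library).**

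1. For $l=1,\dots,m$ independently, draw $I_l\sim v$ and run it on $\lfloor\nu/4\rfloor$ fresh seeds. Let $q_l$ be the smallest value of $U_{I_l}$ on these seeds, and set $C_l=\{U_{I_l}<q_l\}$.
2. For each $l$, run $I_l$ on a Poisson$(\nu)$ number of fresh seeds, and keep those that lie in $C_l$.
3. Replay every kept seed $\omega$ on all of $A$. This reveals $N(\omega)=\#\{l:\omega\in C_l\}$.
4. For each $i\in A$, return
$$
\hat G_i(y)=\sum_{\omega\text{ kept}}\frac{\mathbf 1\{L_i(\omega)>y\}}{\nu N(\omega)}.
$$

If the Poisson counts sum to more than $2m\nu$, or more than $8m$ seeds are kept, stop and return $\hat G_i\equiv0$ for all $i$.

The procedure uses at most $8m(\nu+|A|)$ runs. Its estimates have the following two properties.

**Proposition 1.** *Let $D\subseteq[k]$, and suppose that each $i\in D$ is $\epsilon_i$-inferior with $\epsilon_i\in(0,1]$. Define*

$$
H=\frac\nu2\,\mathsf E\Big[\max_{i\in D}\epsilon_i^{-2}\mathbf 1_{B_i}\Big], \tag{2}
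$$

*with $H=0$ if $D$ is empty. Then the output of Algorithm 1 satisfies:*

*(a) $\mathsf P\big(\rho(\hat G_i)\le\rho(\bar F_i)\big)\ge1/13$ for every $i\in A$;*

*(b) $\sum_{i\in D\cap A}v_i\,\mathsf P\big(\rho(\hat G_i)\le\rho^*\big)\le34H/m$.*

By (a), the best alternative has a constant chance of not being overestimated, however poorly the library represents it. By (b), the inferior alternatives that look deceptively safe have small total weight. A given alternative can be badly underestimated, but this is likely only while its weight is small.

We define the *score* $s_i$ as the minimum of $\rho(\hat G_i)$ over 50 independent estimates. By (a),

$$
\mathsf P(s_b>\rho^*)\le(12/13)^{50}<0.02. \tag{3}
$$

### 4.2. Sequential Allocation

The policy increases the weights of alternatives with low scores. If such an alternative has failures that earlier libraries missed, later libraries become more likely to contain them.

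To limit the cost of replay, each surviving alternative also holds credits. An *elimination step* on a set $A$ with $|A|\ge2$ orders $A$ by increasing score, breaking ties by index. The first $\lfloor|A|/2\rfloor$ alternatives gain one credit and the others lose two. Those with no positive credit left are removed.

The final stage uses no replay. A *direct estimate of size $n$* runs alternative $i$ on a Poisson$(n)$ number of fresh seeds and sets $\hat G_i(y)$ to the number of losses above $y$, divided by $n$. If the Poisson count exceeds $2n$, it makes no runs and sets $\hat G_i\equiv0$.

**Algorithm 2 (TSR policy).** The inputs are $m$, $\eta$, and $a\in[1,k]$. Set $R=\lceil200\log(4k/(a\eta))\rceil$ and $h=\lceil\log_2(4/\eta)\rceil$.

1. Let $A=[k]$, let $w$ be uniform, and give each alternative $h$ credits.
2. For rounds $r=1,\dots,R$:
   - Record $w_r=w$, with zero weight outside $A$.
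   - Compute scores from Algorithm 1 with $v_i=(w_i+1/|A|)/2$, and order $A$ by increasing score.
   - Double the weights in the longest initial segment of this order whose total weight is at most $1/4$.
   - If $|A|\ge2$, apply an elimination step. Then normalize $w$ on the surviving set $A$.
3. Let $\bar w=R^{-1}\sum_rw_r$. Reset $A=\{i:\bar w_i\ge1/(16a)\}$, and give its members $h$ credits each.
4. While $|A|\ge2$, compute scores from new direct estimates of size $m\nu/a$, and apply an elimination step.
5. Return the remaining alternative, or an arbitrary one if $A$ is empty.

**Theorem 1.** *Under any of (R1)–(R4), the TSR policy makes at most*

$$
Cm\Big(\nu\log\frac{k}{a\eta}+k\log\frac1\eta\Big) \tag{4}
$$

*runs on every sample path. Suppose that each $i\ne b$ is $\epsilon_i$-inferior with $\epsilon_i\in(0,1]$, and define $H$ by (2) with $D=[k]\setminus\{b\}$. If*

$$
m\ge10^6\max\Big\{H,\ a\max_{i\ne b}\epsilon_i^{-2}\Big\},
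$$

*then $\mathrm{PFS}\le\eta$.*

For $a=1$, the condition reduces to $m\ge10^6H$. One can then take the largest $m$ that the budget permits, without knowing the margins or the dependence.

To interpret $H$, sort the competitors so that $\epsilon_{(1)}\le\dots\le\epsilon_{(k-1)}$. Let $\vartheta_j$ be the extremal coefficient of the first $j$ of them, with $\vartheta_0=0$. Then

$$
H=\sum_{j=1}^{k-1}\frac{\vartheta_j-\vartheta_{j-1}}{\epsilon_{(j)}^2}.
$$

For disjoint tail events, this is the familiar sum of inverse squared gaps. In general, each competitor is charged only for the part of its tail event that closer competitors do not share.

## 5. Optimality and Limits of Replay

### 5.1. The Minimax Budget

Let $\mathrm{PFS}^*(T)$ be the infimum, over all policies with budget $T$, of the worst-case PFS on $\mathcal P(k,\nu,\theta,\epsilon)$. Let $T^*$ be the smallest budget at which some policy has $\mathrm{PFS}\le\eta$ throughout this class.

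**Theorem 2.** *Let $1\le\theta\le k\wedge(\nu/2)$ and $0<\epsilon\le1/4$. Under each of (R1)–(R4),*

$$
T^*\asymp\frac{\theta}{\epsilon^2}\Big(\nu\log\frac{k}{\theta\eta}+k\log\frac1\eta\Big), \tag{5}
$$

*and the TSR policy with $a=\theta$ attains this order. Consequently, for $T\ge C\theta(k+\nu)\epsilon^{-2}\log k$,*

$$
-\log\mathrm{PFS}^*(T)\asymp\frac{\epsilon^2T}{\theta(k+\nu)}.
$$

The first term in (5) is the cost of finding tail scenarios, and it depends on $k$ only logarithmically. The second is the cost of replaying them, and it does not depend on $\nu$.

### 5.2. Where the Product Is Unavoidable

A loss has *tail index* $\beta$ if its survival function is regularly varying with exponent $-1/\beta$.

**Theorem 3.** *Let $k\ge3$ and $0<\epsilon\le1/4$, and fix any of (R1)–(R4).*

*(a) Among conventional policies, the minimax budget on $\mathcal P(k,\nu,\theta,\epsilon)$ is of order $k\nu\epsilon^{-2}\log(1/\eta)$ for every $\theta\ge1$.*

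*Moreover, any policy, conventional or not, needs $T\ge ck\nu\log(1/\eta)$ to perform any one of the following tasks with probability at least $1-\eta$ on all the stated instances:*

*(b) estimating all $k$ risks within relative error $1/4$, on $\mathcal P(k,\nu,2,\epsilon)$;*

*(c) identifying the riskiest alternative, on the instances of $\mathcal P(k,\nu,2,\epsilon)$ in which its risk exceeds $5/3$ times every other risk;*

*(d) identifying the smallest tail index, on instances in which $\vartheta([k])\le2$, each $L_i$ is exactly Pareto conditional on $B_i$, and the smallest index is at most half of every other.*

Parts (b)–(d) have a common cause. Any alternative may have a tail event of its own, and excluding this takes about $\nu$ runs per alternative. A policy that seeks the smallest risk can skip most of these checks, because further failures only make an inferior alternative worse.

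In particular, selecting the safest alternative differs in cost from selecting the most extreme one, which is the aim of extreme bandits (Carpentier and Valko 2014). Part (d) explains why TSR ranks by monotone risk measures and not by tail indices.

## 6. Practical Considerations

### 6.1. Size of the Extremal Coefficient

For $\eta\le1/k$, replay reduces the minimax budget by a factor of order $(k\wedge\nu)/\theta$. None of the following bounds on $\theta$ depends on $k$.

**Proposition 2.**

*(a) Let $L_i=\sum_{l=1}^dc_{il}X_l$, with nonnegative, nonzero coefficient vectors. Suppose that the $X_l$ are independent and positive, with continuous, regularly varying survival functions. Then $\vartheta([k])\le d+o(1)$ as $\nu\to\infty$, uniformly in $k$ and the coefficients.*

*(b) Suppose that $\underline L\le L_i\le\overline L$ for all $i$, and that $\mathsf P(\underline L>q)=2/\nu$. Then $\vartheta([k])\le\mathsf P(\overline L>q)/\mathsf P(\underline L>q)$.*

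*(c) Suppose that the losses have continuous distributions and are nondecreasing functions of $d$ independent real inputs. Then $\vartheta([k])\le\sum_{l=0}^{d-1}\log^l(\nu/2)/l!$.*

Part (b) allows infinitely many inputs. Consider an M/G/1 queue with regularly varying job sizes, in which work arrives at finite rate $r$. The alternatives are rules that keep the busy server's speed in $[\sigma_1,\sigma_2]$, where $\sigma_1>r$, and the loss is the stationary workload. The workloads at the two constant speeds bound all the others on every input path.

At constant speed $\sigma$, the workload tail is asymptotic to $r/(\sigma-r)$ times the tail of the equilibrium job size distribution (Pakes 1975). Hence

$$
\vartheta([k])\le\frac{\sigma_2-r}{\sigma_1-r}+o(1)\qquad\text{as }\nu\to\infty,
$$

however many rules are compared.

### 6.2. Near Ties

When $k$ is large, several alternatives may be nearly optimal. A variant of TSR then selects a good one at the cost of additional logarithmic factors.

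**Theorem 4.** *Let $0<\epsilon\le1/3$ and $\theta\ge1$. Under any of (R1)–(R4), there is a policy with budget*

$$
C\epsilon^{-2}\big(\theta(k+\nu)\log(k/\eta)+\nu\log^2(1/\eta)\big)
$$

*that, on every instance with $\vartheta([k])\le\theta$, selects a $3\epsilon$-inferior alternative with probability at most $\eta$.*

### 6.3. Rarity Beyond the Budget

When the target level is too rare to observe, $\nu$ can serve as a working level, provided that the ordering has settled there.

**Corollary 1.** *Suppose that the loss distributions are continuous and $\vartheta([k])\le\theta\le k\wedge(\nu/2)$. Let $y_b$ be the VaR of $L_b$ at level $1-1/\nu$, and suppose that $\bar F_i(y)\ge\frac32\bar F_b(y)$ for all $i\ne b$ and $y\ge y_b$. Then $b$ is optimal under (R1) and (R2) for every $x\ge y_b$, and under (R3) and (R4) at every level from $1-1/\nu$ upward. For $T\ge C\theta(k+\nu)\log k$, a TSR policy with budget $T$ achieves*

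$$
\mathrm{PFS}\le\exp\Big(-\frac{cT}{\theta(k+\nu)}\Big).
$$

For regularly varying losses with a unique smallest tail index, the ordering condition holds for all large $\nu$. With the threshold level $\nu=T^{1-\delta}$ of Ahn and Kim (2025) and $k\le\nu$, the exponent is of order $T^\delta/\theta$. Their exponent under independent sampling is $O(T^\delta/k)$ when the tail indices lie in a fixed compact subset of $(0,\infty)$.

## 7. Conclusion

When seeds can be replayed, the minimax cost of selecting the least risky alternative is governed by $\theta(k+\nu)$ in place of $k\nu$. The saving arises because a scenario library gives lower bounds on risk, and lower bounds suffice to reject competitors.

Several questions remain. Our constants are very large and have not been optimized, and we report no numerical experiments. For (R2) and (R4), optimality refers to a margin in probability mass. A margin in loss units would call for moment conditions and could lead to a different dependence on the margin. Finally, we have not determined the exact logarithmic factors in Theorem 4.

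## Appendix A. Proofs for Section 4

**Proof of Proposition 1.** First ignore the stopping provision. Conditional on step 1, the kept seeds form a Poisson process with intensity $\nu N(\omega)\,\mathsf P(d\omega)$. Lemma 2(a) in Appendix D gives (a). Stopping can only lower $\rho(\hat G_i)$, so (a) also holds with the provision.

For (b), we may assume that $D$ is nonempty, so that $H\ge1$. Fix a seed $\omega$ and let $S(\omega)=\{i\in A:\omega\in B_i\}$. Each $q_l$ is independent of $I_l$, and

$$
\mathsf P(q_l>2/\nu)=(1-2/\nu)^{\lfloor\nu/4\rfloor}\ge1/2.
$$

Thus $N(\omega)$ is binomial with $m$ trials and success probability $\pi\ge v(S(\omega))/2$. If $S(\omega)$ is nonempty, then

$$
\mathsf E\frac1{\max\{N(\omega),1\}}\le\mathsf E\frac2{N(\omega)+1}\le\frac2{(m+1)\pi}\le\frac4{m\,v(S(\omega))}.
$$

If the event (8) of Lemma 2 holds for $i\in D$ with $\epsilon=\epsilon_i$, then $\hat G_i\ge\bar F_i^{[\epsilon_i]}$, and so $\rho(\hat G_i)>\rho^*$. By Lemma 2(b) and Fubini's theorem, the sum in (b) is therefore at most

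$$
\frac{16\nu}{m}\,\mathsf E\Bigg[\frac{\sum_{i\in D\cap S}v_i\epsilon_i^{-2}}{v(S)}\,\mathbf 1\{S\ne\emptyset\}\Bigg]\le\frac{16\nu}m\,\mathsf E\Big[\max_{i\in D}\epsilon_i^{-2}\mathbf 1_{B_i}\Big]=\frac{32H}m.
$$

It remains to add the probability of stopping. By Chebyshev's inequality, the Poisson counts sum to more than $2m\nu$ with probability at most $1/(4m)$.

Given $q_l$, the number of seeds kept for index $l$ is Poisson$(\nu q_l)$. Both the mean and the standard deviation of $q_l$ are at most $1/(\lfloor\nu/4\rfloor+1)\le4/\nu$. These $m$ independent counts thus have mean at most $4$ and variance at most $20$, and their sum exceeds $8m$ with probability at most $5/(4m)$. The total probability of stopping is below $2H/m$. ∎

**Proof of Theorem 1.** *Budget.* By Lemma 3(a), the sizes of $A$ over the $R$ rounds sum to at most $R+2k(h+1)$. Step 2 therefore uses at most $400m\big(\nu R+R+2k(h+1)\big)$ runs. Step 4 starts with at most $16a$ alternatives, and each score costs at most $100m\nu/a$ runs. By Lemma 3(a), it uses at most $3200m\nu(h+1)$ runs. Together these give (4).

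*Accurate rounds.* In a given round, let $M=\{i\in D\cap A:s_i\le\rho^*\}$. Call the round *accurate* if $v(M)\le1/16$ and, provided that $b\in A$, also $s_b\le\rho^*$. By (3), Proposition 1(b), and Markov's inequality, the conditional probability of an inaccurate round is at most

$$
0.02+16\cdot50\cdot34\,H/m\le0.05.
$$

By the Azuma–Hoeffding inequality, more than $R/10$ rounds are inaccurate with probability at most $e^{-R/200}\le\eta/4$.

In an accurate round, $w(M)\le1/8$ and $|M|\le|A|/8$. Every alternative that precedes $b$ lies in $M$. By Lemma 3(b), step 2 removes $b$ with probability at most $2^{-h}\le\eta/4$.

*Growth of the weight.* We write this part for a general set $D$ not containing $b$, for later use. Suppose that $b$ survives step 2 and at most $R/10$ rounds are inaccurate.

Call round $r$ *low* if $w_r(D^c)<1/(8a)$. In a low accurate round, $b$ and its predecessors lie in $D^c\cup M$, whose weight is at most $1/4$. Hence the weight of $b$ is doubled. In every round, normalization divides the surviving weights by at most $5/4$.

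Suppose that there are $\ell\ge1$ low rounds. Considering the weight of $b$ at the start of the last one gives

$$
\frac1{8a}>\frac1k\,2^{\ell-1-R/10}\Big(\frac45\Big)^R.
$$

Therefore $\ell<\log_2(k/a)+R/10+R\log_2(5/4)<R/2$. At least half of the rounds are not low, so

$$
\bar w(D^c)\ge\frac1{16a}. \tag{6}
$$

Here $D^c=\{b\}$, so $b$ enters step 4.

*Final stage.* Bound (3) also holds for direct estimates, by Lemma 2(c). The same lemma shows that each $i\ne b$ has $s_i\le\rho^*$ with probability at most $450a/(m\epsilon_i^2)\le0.00045$. By Markov's inequality, more than $|A|/8$ alternatives precede $b$ with conditional probability at most $0.02+0.0036<0.05$. By Lemma 3(b), step 4 removes $b$ with probability at most $\eta/4$. The three failure probabilities sum to less than $\eta$. ∎

## Appendix B. Proofs for Section 5

Both proofs use the following family of instances. By rescaling the losses, assume that $x=1$. Partition $[k]$ into $d$ groups whose sizes differ by at most one, and let $g(i)$ be the group of $i$. For $z\in[2/\nu,1]$, set

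$$
L_i=Z_{g(i)}(1+Y_i),
$$

where all $Z_g$ and $Y_i$ are independent Bernoulli variables and each $Z_g$ has mean $z$. Under $\mathsf P_0$, every $Y_i$ has mean $p=(1+2\epsilon)/(\nu z)$. Under $\mathsf P_j$, the mean of $Y_j$ is changed to $p'=(1-\epsilon)/(\nu z)$.

Under $\mathsf P_j$, for $i\ne j$, direct calculation gives:

| | (R1), (R2) | (R3) | (R4) |
|---|---|---|---|
| $\rho(\bar F_j)$ | $(1-\epsilon)/\nu$ | $1$ | $2-\epsilon$ |
| $\rho(\bar F_i^{[\epsilon]})$ | $(1+\epsilon)/\nu$ | $2$ | $2$ |

Also, $B_i\subseteq\{Z_{g(i)}=1\}$ almost surely. Hence $\mathsf P_j\in\mathcal P(k,\nu,\theta,\epsilon)$ whenever $\nu dz/2\le\theta$.

Both $p(1-p)$ and $p'(1-p')$ are at least $1/(4\nu z)$. The chi-square divergences between the two Bernoulli laws, and therefore their Kullback–Leibler (KL) divergences, are thus at most

$$
\kappa=36\epsilon^2/(\nu z).
$$

We use the standard change-of-measure argument (Kaufmann et al. 2016). Suppose that a policy has $\mathrm{PFS}\le\eta$ under every $\mathsf P_j$. All indices $j$ but at most one satisfy $\mathsf P_0(\hat b\ne j)\ge1/2$, and we call these *unfavored*. For an unfavored $j$, data processing shows that the laws of the observed history satisfy

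$$
\mathrm{KL}(\mathsf P_0\|\mathsf P_j)\ge\tfrac12\log(1/\eta)-\log2\ge\tfrac14\log(1/\eta). \tag{7}
$$

This remains true if the history is enlarged by extra observations.

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $a=\theta$ and $m=\lceil10^6\theta/\epsilon^2\rceil$, noting that $H\le\theta/\epsilon^2$. The lower bound has three parts.

*Step 1: the term $\theta k\log(1/\eta)$.* Take $d=1$ and $z=2\theta/\nu$, so that $\kappa=18\epsilon^2/\theta$. Let each run of $i$ reveal both $Z_1$ and $Y_i$ on that seed, and let $T_j$ count the runs of $j$. Only a newly revealed $Y_j$ contributes to the divergence, and it is independent of the past. The left side of (7) is thus at most $\kappa\,\mathsf E_0T_j$. Summing over the unfavored indices gives

$$
T\ge\frac{(k-1)\theta\log(1/\eta)}{72\epsilon^2}.
$$

*Step 2: the term $\theta\nu\log(1/\eta)$.* Take $d=\lfloor\theta\rfloor$ and $z=2/\nu$. Let each run reveal the losses of the entire group on that seed. The groups are independent, so each new pair of group and seed gives a fresh draw from the group's law. We may therefore generate the observations from $d$ independent i.i.d. sequences, one for each group.

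Let $T_{(g)}$ count the draws from group $g$, so that $\sum_gT_{(g)}\le T$. One draw from group $g(j)$ has divergence at most

$$
\chi=z\kappa=36\epsilon^2/\nu.
$$

At least $\max\{1,d-1\}\ge\theta/4$ groups contain an unfavored index. Applying (7) to one index in each of them gives $T\ge\theta\log(1/\eta)/(16\chi)$.

*Step 3: the term $\theta\nu\log(k/\theta)$.* If $k/\theta<4096$, then $\log(k/\theta)\le3\log(1/\eta)$, and Step 2 suffices. Otherwise, keep the setting of Step 2 and define

$$
s=\Big\lfloor\frac k{2d}\Big\rfloor\ge\frac k{4\theta},\qquad n=\Big\lfloor\frac{\log(s/16)}{\chi}\Big\rfloor\ge\frac{\log(k/\theta)}{4\chi}.
$$

Suppose that $T\le dn/4$. By Markov's inequality, some group $g$ has $\mathsf P_0(T_{(g)}\le n)\ge3/4$. This group contains two disjoint sets of size $s$. For one of them, say $K$, the event

$$
\mathcal E=\{T_{(g)}\le n,\ \hat b\notin K\}
$$

has $\mathsf P_0(\mathcal E)\ge3/8$. This event depends on the sequence of group $g$ only through its first $n$ draws.

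For $j\in K$, let $\Lambda_j$ be the likelihood ratio of these $n$ draws under $\mathsf P_j$ relative to $\mathsf P_0$. Under $\mathsf P_0$, given the values of $Z_g$, the $\Lambda_j$ are independent with mean one. They are therefore uncorrelated. Moreover, $\mathsf E_0\Lambda_j^2\le(1+\chi)^n\le s/16$, so their average $\bar\Lambda$ has variance at most $1/16$. It follows that

$$
\eta\ge\frac1s\sum_{j\in K}\mathsf P_j(\mathcal E)=\mathsf E_0[\bar\Lambda\mathbf 1_{\mathcal E}]\ge\frac38-\frac14=\frac18,
$$

a contradiction. Thus $T>dn/4\ge\theta\log(k/\theta)/(32\chi)$.

The three bounds prove (5). For $\eta\le\min\{1/16,1/k\}$, it reads $T^*\asymp\theta(k+\nu)\epsilon^{-2}\log(1/\eta)$. Inverting this relation gives the last statement. ∎

**Proof of Theorem 3.** (a) Take $d=1$ and $z=2/\nu$. A conventional policy decides whether to run $j$ on a seed independently of that seed. Even if $Z_1$ is then revealed, each seed on which $j$ is run contributes at most $36\epsilon^2/\nu$ to the divergence, and the other seeds contribute nothing. Summing (7) over the unfavored indices gives

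$$
T\ge\frac{(k-1)\nu\log(1/\eta)}{144\epsilon^2}.
$$

For the upper bound, apply step 4 of Algorithm 2 to all of $[k]$, with $h$ credits each and direct estimates of size $10^6\nu/\epsilon^2$. The claim follows from Lemma 3 and the last paragraph of the proof of Theorem 1.

(b), (c) Take $\mathsf P_1$ from part (a) as the base instance. For $j\ne1$, define $\mathsf Q_j$ by replacing $L_j$ with $10$ on an independent event $W$ of probability $2/\nu$. Then $B_j=W$ almost surely and $L_j$ has only increased, so $\mathsf Q_j\in\mathcal P(k,\nu,2,\epsilon)$.

Under $\mathsf Q_j$, the risk of $j$ is at least $11/6$ times the largest base risk. Indeed, the ratio is $5$ under (R3) and (R4). Under (R1) and (R2), it is at least $2/(1+2\epsilon)+1-2/\nu\ge11/6$.

Couple the two instances so that the histories agree unless $j$ is run on a seed in $W$. If an event $\mathcal E$ of the history has $\mathsf P_1(\mathcal E)\ge1/2$, then Jensen's inequality gives

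$$
\mathsf Q_j(\mathcal E)\ge\mathsf E_1\big[\mathbf 1_{\mathcal E}(1-2/\nu)^{T_j}\big]\ge\tfrac12\exp(-8\,\mathsf E_1T_j/\nu).
$$

Thus $\mathsf Q_j(\mathcal E)\le\eta$ forces $\mathsf E_1T_j\ge(\nu/8)\log(1/(2\eta))$.

For (b), let $\mathcal E$ be the event that the estimate for $j$ is within relative error $1/4$ of its base risk. This is an error under $\mathsf Q_j$, since $11/6>5/3$. For (c), let $\mathcal E$ be the event that the answer is not $j$. In both cases, at least $k-2$ indices have $\mathsf P_1(\mathcal E)\ge1/2$. Summing over them proves the bound.

(d) In the base instance, let all losses equal $X$, where $\mathsf P(X>y)=y^{-2}$ for $y\ge1$. Let $X'$ be independent of $X$ and $W$, with $\mathsf P(X'>y)=y^{-4}$ for $y\ge1$. For a large constant $u$, define $\mathsf Q_j$ by setting $L_j=uX'$ on $W$ and $L_j=X\wedge u$ off $W$. This instance satisfies the conditions of (d), and the correct answer is $j$.

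We may assume that the policy uses only the first $T$ seeds. The preceding coupling then applies, except on an event of probability at most $Tu^{-2}$. Letting $u\to\infty$ and arguing as in (c) completes the proof. ∎

## Appendix C. Proofs for Section 6

**Proof of Proposition 2.** By (1), if $\bar F_i(y)\ge2/\nu$, then $B_i\subseteq\{L_i>y\}$ almost surely.

(a) Choose $q_l$ with $\mathsf P(X_l>q_l)=2/\nu$, and let $y_i=\max_lc_{il}q_l$. Then $\bar F_i(y_i)\ge2/\nu$ and $L_i\le y_i\sum_lX_l/q_l$. Hence every $B_i$ is contained in $\{\sum_lX_l/q_l>1\}$.

For $0<t<1/d$, this event requires one ratio $X_l/q_l$ to exceed $1-dt$, or two of them to exceed $t$. Let $\beta_l$ be the tail index of $X_l$. By regular variation and independence, the event has probability at most

$$
\frac2\nu\Big(\sum_{l=1}^d(1-dt)^{-1/\beta_l}+o(1)\Big).
$$

Letting $t\downarrow0$ proves the claim.

(b) Since $\bar F_i(q)\ge2/\nu$, every $B_i$ is contained in $\{\overline L>q\}$.

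(c) Write the inputs as nonincreasing functions of independent uniform variables $W_1,\dots,W_d$. For any point $u\in(0,1)^d$, the loss is at least $L_i(u)$ throughout the box $\prod_l(0,u_l]$. Thus $U_i\ge\prod_lW_l$, and every $B_i$ is contained in $\{\prod_lW_l\le2/\nu\}$. Since $-\sum_l\log W_l$ has an Erlang distribution, this event has probability $(2/\nu)\sum_{l<d}\log^l(\nu/2)/l!$. ∎

**Proof of Theorem 4.** Let $D$ be the set of $\epsilon$-inferior alternatives. Execute steps 1 and 2 of Algorithm 2 with $a=1$ and $m=\lceil10^6\theta/\epsilon^2\rceil$, omitting the elimination steps. This uses at most $400m(\nu+k)R$ runs. By the argument leading to (6), we have $\bar w(D^c)\ge1/16$ with probability at least $1-\eta/4$.

Draw $K=\lceil16\log(4/\eta)\rceil$ candidates independently from $\bar w$. On the preceding event, all of them lie in $D$ with probability at most $\eta/4$.

Let $J$ be the smallest odd integer that is at least $4\log(2K/\eta)$. For each candidate $i$, take the median of $\rho(\hat G_i^{[2\epsilon]})$ over $J$ direct estimates of size $90\nu/\epsilon^2$. Select a candidate with the smallest median.

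By Lemma 2(c), each of these values lies in $[\rho(\bar F_i^{[3\epsilon]}),\rho(\bar F_i^{[\epsilon]})]$ with probability at least $0.9$. By Hoeffding's inequality, all the medians lie in their intervals except with probability at most $Ke^{-0.32J}\le\eta/2$. In that case, comparing $\hat b$ with a candidate $i\notin D$ gives

$$
\rho\big(\bar F_{\hat b}^{[3\epsilon]}\big)\le\rho\big(\bar F_i^{[\epsilon]}\big)\le\rho^*.
$$

The last stage uses at most $180KJ\nu/\epsilon^2$ runs, which gives the stated budget. ∎

**Proof of Corollary 1.** Optimality of $b$ follows from $\bar F_i\ge\bar F_b$ on $[y_b,\infty)$, together with $\bar F_i\ge1/\nu$ on $[0,y_b]$. Since $\bar F_b(y_b)=1/\nu$, we have $\bar F_i(y_b)\ge3/(2\nu)$ for $i\ne b$. Every such $i$ is therefore $(1/4)$-inferior under (R3), and Theorem 2 applies. ∎

## Appendix D. Technical Lemmas

**Lemma 1 (Feige 2006, Theorem 1).** *If $X_1,\dots,X_n$ are independent and nonnegative with $\mathsf EX_j\le1$, then $\mathsf P\big(\sum_jX_j<\sum_j\mathsf EX_j+1\big)\ge1/13$.*

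**Lemma 2.** *Let $\lambda\ge0$ be a bounded function of the seed, and let $\Pi$ be a Poisson process with intensity $\lambda\,d\mathsf P$. Set $\hat G_i(y)=\sum_{\omega\in\Pi}\mathbf 1\{L_i(\omega)>y\}/\lambda(\omega)$. For $\epsilon\in(0,1]$, consider the event*

$$
\sup_{y\ge0}\big|\hat G_i(y)\wedge(2/\nu)-\bar F_i(y)\wedge(2/\nu)\big|\le\epsilon/\nu. \tag{8}
$$

*(a) We have $\mathsf P\big(\rho(\hat G_i)\le\rho(\bar F_i)\big)\ge1/13$.*

*(b) Event (8) fails with probability at most $4\nu\epsilon^{-2}\,\mathsf E[\phi(\lambda)\mathbf 1_{B_i}]$, where $\phi(0)=1$ and $\phi(t)=\nu/t$ for $t>0$.*

*(c) A direct estimate of size $n$ satisfies (a), and it fails (8) with probability at most $9\nu/(n\epsilon^2)$.*

**Proof.** (a) We may assume that $\rho(\bar F_i)<\infty$. Let $y_i$ be the VaR of $L_i$ at level $1-1/\nu$. Under (R1)–(R4), respectively, let $f$ be

$$
\mathbf 1\{L_i>x\},\qquad(L_i-x)^+,\qquad\mathbf 1\{L_i>y_i\},\qquad(L_i-y_i)^+,
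$$

and set $X=\sum_{\omega\in\Pi}f(\omega)/\lambda(\omega)$. Then $X\le\mathsf Ef$ implies $\rho(\hat G_i)\le\rho(\bar F_i)$. This is immediate for (R1)–(R3). For (R4), it follows from $\rho(G)\le y_i+\nu\int_{y_i}^\infty G$, which is an equality for $G=\bar F_i$.

The mean $\mu$ of $X$ is at most $\mathsf Ef<\infty$, and we may assume that $\mu>0$. For every $n$, the variable $X$ has the law of a sum of $n$ independent nonnegative variables with mean $\mu/n$. After rescaling, Lemma 1 gives $\mathsf P(X<\mu+\mu/n)\ge1/13$. Letting $n\to\infty$ yields $\mathsf P(X\le\mu)\ge1/13$.

(b) Let $\tilde G_i$ be the sum defining $\hat G_i$, restricted to seeds in $B_i$. Let $u=\mathsf P(B_i\cap\{\lambda=0\})$. By (1),

$$
0\le\bar F_i(y)\wedge(2/\nu)-\mathsf E\tilde G_i(y)\le u\qquad\text{for all }y.
$$

The right-continuous process $\tilde G_i-\mathsf E\tilde G_i$ has centered independent increments as $y$ decreases. Kolmogorov's maximal inequality gives

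$$
\mathsf P\Big(\sup_y|\tilde G_i(y)-\mathsf E\tilde G_i(y)|>\frac{\epsilon}{2\nu}\Big)\le\frac{4\nu^2}{\epsilon^2}\int_{B_i\cap\{\lambda>0\}}\frac{d\mathsf P}{\lambda}.
$$

If $u>\epsilon/(2\nu)$, the claimed bound exceeds one. Otherwise, outside the displayed event, $\tilde G_i$ is uniformly within $\epsilon/\nu$ of $\bar F_i\wedge(2/\nu)$. We have $\hat G_i(y)\ge\tilde G_i(y)$, with equality whenever $\bar F_i(y)\le2/\nu$. These facts imply (8).

(c) Take $\lambda\equiv n$, so that the bound in (b) equals $8\nu/(n\epsilon^2)$. The Poisson count exceeds $2n$ with probability at most $1/n$, and setting the estimate to zero on that event preserves (a). ∎

**Lemma 3.** *Apply successive elimination steps to $k_0$ alternatives that start with $h$ credits each.*

*(a) The set $A$ never becomes empty, and its sizes over all steps sum to at most $2k_0(h+1)$.*

*(b) Suppose that at every step with $b\in A$, at most $|A|/8$ alternatives precede $b$ with conditional probability at least $0.95$. Then $b$ is ever removed with probability at most $2^{-h}$.*

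**Proof.** (a) At each step, some alternative gains a credit and so survives. Let $c_i$ denote the credits, and consider $\sum_{i\in A}(c_i+1)$. This sum starts at $k_0(h+1)$ and remains nonnegative. The credit updates lower it by at least $|A|/2$. A removed alternative has $c_i\ge-1$, so removals do not raise it.

(b) For $|A|\ge2$, we have $1+\lfloor|A|/8\rfloor\le\lfloor|A|/2\rfloor$. Thus $b$ gains a credit with conditional probability at least $0.95$. Since $0.95/2+0.05\cdot4<1$, the process $2^{-c_b}$, stopped at the removal of $b$, is a nonnegative supermartingale. It starts at $2^{-h}$ and is at least one at removal. The maximal inequality completes the proof. ∎
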